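# A Short Convergence Proof for a Corrected Decomposition Algorithm for Reverse Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Tuy and Nghia for programs with a continuous, monotonic reverse convex constraint. The theorem is false for the algorithm exactly as printed, and we first correct one threshold. Convergence then follows from a ratio of objective values, one convergent subsequence and one separating hyperplane, with no regularity assumption and no outer approximation theorem. The proof also covers every infinite run of the uncorrected algorithm for which the inclusion claimed at the end of the original proof is true.

## 1. Introduction

Consider the reverse convex program

$$\min\{\langle c,x\rangle \mid x\in D,\ f(x)\le 1\},\qquad f(x):=\varphi(g(x)). \tag{P}$$

Here $D\subset R^n$ is compact and convex, $Y\subset R^m$ is convex, $g:D\to Y$ is continuous, and $\varphi:Y\to R$ is continuous and quasiconcave. For a fixed $\varepsilon>0$, let $(\mathrm P_\varepsilon)$ be the same problem with the constraint $f(x)\le 1+\varepsilon$. An infeasible problem has optimal value $+\infty$. Put $K=\{y\in R^m_+\mid y_i=0 \text{ for } i>p\}$, where $0\le p\le m$. The assumptions are those of Tuy and Nghia [8]:

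**(A1)** If $y\in Y$ and $u\in K$, then $y+u\in Y$ and $\varphi(y+u)\ge\varphi(y)$.

**(A2)** If $x,x'\in D$ and $0\le\lambda\le1$, then
$$\lambda g(x)+(1-\lambda)g(x')-g(\lambda x+(1-\lambda)x')\in K.$$

**(A3)** Some $a\in D$ satisfies $f(a)>1+\varepsilon$, $\langle c,a\rangle<\min(\mathrm P_\varepsilon)$ and $g(a)\in\operatorname{int}Y$.

The two inequalities in (A3) are the conditions on $\varepsilon$ imposed in [8, Sec. 3]. Continuity of $\varphi$ and interiority of $g(a)$ are not listed among the hypotheses of [8], but both are used there, for instance in the proof of Theorem 1 and in formula (2.1).

A point $\bar x$ is an *$\varepsilon$-approximate optimal solution* if it is feasible for $(\mathrm P_\varepsilon)$ and $\langle c,\bar x\rangle\le\min(\mathrm P)$. To find such a point, Tuy and Nghia extended the polyhedral annexation method of [4]. Their main result [8, Theorem 4] asserts that, in an infinite run of their algorithm, all accumulation points of the incumbents are $\varepsilon$-approximate optimal. They apply the Basic Outer Approximation Theorem, quoted from [6], twice: in $R^n$ to control the changes of incumbent, and in $R^m$ to control the cuts. Each application needs its own auxiliary set, interior point and auxiliary sequence.

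We know of no other proof for this algorithm. Related methods are analysed by Tuy [7], by Yamada, Tanino and Inuiguchi [9], and by Bigi, Frangioni and Zhang [1], who develop a hierarchy of convergence conditions from a polar formulation.

Our purpose is to replace both applications of the outer approximation theorem by one observation. Place the origin at $a$. If a trial point must be shrunk by a factor $\lambda_k$ to reach the set $\{f\ge1+\varepsilon\}$, then the incumbent value shrinks at least by that factor. Since this value stays away from zero, $\lambda_k\to1$. The same number $\lambda_k$ bounds the depth of the cut from below. The proof is then finished by the classical device of Cheney and Goldstein [2] and Kelley [3], which is to substitute a later iterate into an earlier cut (see [5] for a recent quantitative use).

One correction cannot be avoided. The printed algorithm can cycle at a trial point with $1\le f(x^k)<1+\varepsilon$, so [8, Theorem 4], read literally, is false. We let the incumbent be updated at such points too, and change nothing else. For this algorithm we prove the full conclusion of the theorem, for all problems satisfying (A1)–(A3).

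Section 2 describes the algorithm, and Sec. 3 contains the whole convergence proof. In Sec. 4 we apply the result to the uncorrected algorithm. Section 5 gives two examples which explain the correction.

## 2. Decomposition Algorithm

After translations in $R^n$ and $R^m$, we may assume that
$$a=0,\qquad g(0)=0,\qquad\text{and hence}\quad \min(\mathrm P_\varepsilon)>0.$$
For $S\subset R^m$ write $S^*=\{t\mid\langle t,y\rangle\ge-1\ \ \forall y\in S\}$, and let
$$C=\{y\in Y\mid\varphi(y)\ge1+\varepsilon\}.$$
This set, denoted by $C_\varepsilon$ in [8], is convex and closed relative to $Y$. By (A3) and (A1), $0\in\operatorname{int}C$ and $C+K\subset C$.

**Algorithm**

*Step 0.* Choose a polytope $M_1$ with $C^*\subset M_1\subset K^*$. If a feasible point $\bar x^1$ of $(\mathrm P_\varepsilon)$ is given, put $\gamma_1=\langle c,\bar x^1\rangle$. Otherwise there is no incumbent yet, and $\gamma_1=+\infty$. Put $k=1$.

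*Step 1.* Let $D_k=\{x\in D\mid\langle c,x\rangle\le\gamma_k\}$. For each vertex $t$ of $M_k$, minimize $\langle t,g(x)\rangle$ over $D_k$. Let $\mu_k=\langle t^k,g(x^k)\rangle$ be the least of these minima, attained at the vertex $t^k$ and the point $x^k\in D_k$. Stop if $\mu_k\ge-1$.

*Step 2.* If $f(x^k)<1+\varepsilon$, choose $\lambda_k\in(0,1)$ with $f(\lambda_kx^k)=1+\varepsilon$. Let $\bar x^{k+1}$ be $\lambda_kx^k$, or any feasible point of $(\mathrm P_\varepsilon)$ which is at least as good, and put $\gamma_{k+1}=\langle c,\bar x^{k+1}\rangle$. If the test fails, keep the incumbent and put $\gamma_{k+1}=\gamma_k$, $\lambda_k=1$.

*Step 3.* If $f(x^k)\ge1$, put $\theta_k=\sup\{\theta\mid\theta g(x^k)\in C\}\in(0,+\infty]$ and
$$M_{k+1}=\{t\in M_k\mid\langle t,g(x^k)\rangle\ge-1/\theta_k\},$$
where $1/\infty=0$. Otherwise put $M_{k+1}=M_k$.

*Step 4.* Increase $k$ by one and go to Step 1.

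*Remark 1.* The algorithm of [8], with the choice of incumbent specified in its Remark 2, results when the test in Step 2 is replaced by $f(x^k)<1$. We call it the *original algorithm*.

*Remark 2.* The initial polytope used in [8] is
$$M_1=\{t\in K^*\mid \alpha_i\langle t,e^i\rangle\ge-1,\ i=0,p+1,\dots,m\}.$$
Here $e^1,\dots,e^m$ are the unit vectors, $e^0=-(e^1+\dots+e^m)$, and $\alpha_i=\sup\{\alpha\mid\alpha e^i\in C\}$, an infinite supremum being replaced by any positive number. This set contains $C^*$, because $K$ and the points $\alpha_ie^i$ lie in the closure of $C$. It is bounded, because each $t_i$ is bounded below and their sum is bounded above. The inclusion $M_1\subset K^*$ serves only to make the subproblems of Step 1 convex.

## 3. Convergence

Throughout, (A1)–(A3) are in force. Whichever case occurs in Step 2, we have
$$f(\lambda_kx^k)\ge1+\varepsilon, \tag{3.1}$$
$$0<\min(\mathrm P_\varepsilon)\le\gamma_{k+1}\le\lambda_k\gamma_k\le\gamma_k. \tag{3.2}$$
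Indeed, every incumbent is feasible for $(\mathrm P_\varepsilon)$, and an update gives $\gamma_{k+1}\le\lambda_k\langle c,x^k\rangle\le\lambda_k\gamma_k$.

The first proposition is a pointwise form of the polar optimality criterion of [8].

**Proposition 1.** *For every $z\in D$ with $f(z)<1+\varepsilon$ there is $\delta>0$ such that $\mu_k\le-1-\delta$ whenever $\langle c,z\rangle\le\gamma_k$.*

*Proof.* The point $g(z)$ is outside the closure of the convex set $C$, and $0\in C$. Strict separation gives $t\in C^*$ and $\delta>0$ with $\langle t,g(z)\rangle=-1-\delta$. By the definition of $\theta_k$, every point of $C^*$ satisfies every cut, so $t\in M_k$ for all $k$. A linear function on $M_k$ attains its minimum at a vertex. Hence $z\in D_k$ implies $\mu_k\le\langle t,g(z)\rangle$. ■

**Proposition 2.** *If the Algorithm is infinite, then $\limsup\mu_k\ge-1$.*

*Proof.* First, $\lambda_k\to1$. This is trivial if the incumbent is never updated. Otherwise, by (3.2), $\gamma_k$ has a finite positive limit and
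$$1\ge\lambda_k\ge\gamma_{k+1}/\gamma_k\to1.$$

Choose an infinite set $J$ of indices along which $(t^j,x^j)$ converges to a point $(\tilde t,\tilde x)$ of the compact set $M_1\times D$. By (3.1), $f(\tilde x)\ge1+\varepsilon$, so Step 3 makes a cut at every large $j\in J$. By (A2) with $x'=0$ and by (3.1),
$$\lambda_jg(x^j)\in g(\lambda_jx^j)+K\subset C+K\subset C.$$
Thus $\theta_j\ge\lambda_j$, and the cut yields
$$\langle t^k,g(x^j)\rangle\ge-1/\lambda_j\qquad\text{for all }k>j.$$
Take for $k$ the successor of $j$ in $J$ and let $j\to\infty$. We obtain $\langle\tilde t,g(\tilde x)\rangle\ge-1$, and the left side is the limit of $\mu_j$ along $J$. ■

**Theorem 1.** *Under (A1)–(A3), if the Algorithm is infinite, then every accumulation point of $\{\bar x^k\}$ is an $\varepsilon$-approximate optimal solution. More precisely, for each $z\in D$ with $f(z)<1+\varepsilon$,*
$$\gamma_k<\langle c,z\rangle\quad\text{for all large }k. \tag{3.3}$$
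*In particular, if* (P) *is feasible, then for all large $k$ the incumbent $\bar x^k$ exists and is itself $\varepsilon$-approximate optimal.*

*Proof.* Given $z$, take $\delta$ from Proposition 1. By Proposition 2, $\mu_k>-1-\delta$ for some $k$. Then $\gamma_k<\langle c,z\rangle$, and (3.3) follows because $\gamma_k$ is nonincreasing. If (P) is feasible, take for $z$ an optimal solution; this gives the last assertion. Finally, an accumulation point of the incumbents lies in the closed feasible set of $(\mathrm P_\varepsilon)$, and by (3.3) its value is at most $\min(\mathrm P)$. ■

*Remark 3.* If the Algorithm stops at iteration $k$, Proposition 1 alone gives $\gamma_k<\langle c,z\rangle$ for every feasible point $z$ of (P). So $\bar x^k$ is $\varepsilon$-approximate optimal if $\gamma_k$ is finite, and (P) is infeasible if $\gamma_k=+\infty$.

## 4. The Case of the Original Algorithm

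Call iteration $k$ *critical* if $1\le f(x^k)<1+\varepsilon$. The two algorithms act identically at all other iterations. Critical iterations are overlooked in [8], where the proof of Proposition 3 takes $g(x^k)\in C$ for granted whenever a cut is made.

For an infinite run put
$$\bar\gamma=\lim\gamma_k,\qquad E=\{g(x)\mid x\in D,\ \langle c,x\rangle\le\bar\gamma\}.$$
The proof in [8] derives optimality from its formula (4.3), which reads $C^*\subset E^*$. By the separation used in Proposition 1, this is equivalent to $E\subset C$. The next theorem shows that our proof covers every run for which this inclusion is true.

**Theorem 2.** *Under (A1)–(A3), an infinite run of the original algorithm satisfies $E\subset C$ if and only if it has finitely many critical iterations. In that case all conclusions of Theorem 1 hold for the run.*

*Proof.* If there are finitely many critical iterations, a tail of the run is a run of the Algorithm, started from the current polytope and incumbent. So Theorem 1 applies, and (3.3) gives $E\subset C$.

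Conversely, let $E\subset C$. Inequalities (3.2) also hold for the original algorithm, so again $\lambda_k\to1$. At each of its updates, $f(\lambda_kx^k)-f(x^k)>\varepsilon$. Since $f$ is uniformly continuous on $D$, there are only finitely many updates. For large $k$ we therefore have $\gamma_k=\bar\gamma$ and $g(x^k)\in E\subset C$, so $k$ is not critical. ■

## 5. Examples

In both examples $p=0$, $Y=R^m$, $\varepsilon=1$, the map $g$ is linear and $\varphi$ is concave. The point $a=0$ is the unique minimizer of $\langle c,x\rangle$ on $D$, and $f(0)>2$. Hence (A1)–(A3) hold. The initial polytope is that of Remark 2.

*Example 1. The original algorithm can fail.* Let $n=2$, $m=1$, $g(x)=x_1$, $c=(0,1)$, and
$$D=\operatorname{conv}\{(0,0),(-3,3),(4,3)\},\qquad\varphi(y)=\min\{3+y,\ (9-y)/4\}.$$
The feasible set of (P) is the triangle $D\cap\{x_1\le-2\}$, and $\min(\mathrm P)=2$. Also $C=M_1=[-1,1]$.

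Start from the feasible point $\bar x^1=(-3,3)$, so that $D_1=D$. Step 1 gives $t^1=-1$, $x^1=(4,3)$ and $\mu_1=-4$. Since $f(x^1)=5/4$, the original algorithm keeps its incumbent. It computes $\theta_1=1/4$ and adds the redundant cut $4t\ge-4$. The same iteration is then repeated forever, and the incumbent has value $3>\min(\mathrm P)$.

The corrected algorithm instead takes $\bar x^2=(1,3/4)$ and stops at the next iteration.

*Example 2. The threshold of Step 3 cannot be raised to $1+\varepsilon$ along with that of Step 2.* Let $n=m=2$, $g(x)=x$, $c=(1,4)$, and
$$D=\operatorname{conv}\{(0,0),(2,0),(-1,2),(-1,1)\},\qquad\varphi(y)=3-\max\{|y_1|,|y_2|\}.$$
Then $\min(\mathrm P)=2$, attained at $(2,0)$, and $M_1$ has vertices $(-1,-1)$, $(-1,2)$, $(2,-1)$. Start from the feasible point $\bar x^1=(-1,2)$, with $\gamma_1=7$.

Suppose that $M_k=M_1$ and $3<\gamma_k\le7$, and put $s=(\gamma_k+1)/4\in(1,2]$. The subproblems of the first two vertices have values at least $-2$. For the third vertex and $x\in D_k$,
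$$2x_1-x_2=\tfrac14\,(9x_1-\langle c,x\rangle)\ge-2-s,$$
with equality only at $(-1,s)$. Hence $x^k=(-1,s)$ and $f(x^k)=3-s<1+\varepsilon$, so with both thresholds raised no cut is made. Taking $\bar x^{k+1}=\lambda_kx^k=(-1/s,1)$ gives $\gamma_{k+1}=4-1/s\in(3,7]$. By induction the run is infinite, and every accumulation point of the incumbents has value at least $3>\min(\mathrm P)$.

Thus at a critical iteration neither the cut alone nor the update alone is sufficient. The Algorithm performs both.
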